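# A Sharp Threshold for Convergence of Iterative Aggregation in Crowdsourced Vector Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Lee and Jung aggregate crowdsourced vectors by message passing, weighting each worker by the reciprocal of her leave-one-out squared residual. We ask when this iteration converges to an answer that does not depend on its initialization. Suppose that tasks have dimension $D$, each task goes to $l$ workers, and each worker solves $r$ tasks. For a broad class of crowds on locally tree-like assignments and all large $l$, we prove that it does so if and only if $D(r-1)\ge4$. Below the threshold, an arbitrarily small perturbation of the initial weights grows until the messages of two runs differ by the order of their own error. We also find, up to a constant factor, the smallest regularizer that restores convergence. It is $l^{-2/3}$ when $D(r-1)$ is 1 or 3, and $1/(\sqrt l\log l)$ when it is 2.

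**Keywords:** Crowdsourcing · Vector regression · Message passing · Phase transition

## 1 Introduction

Ratings, joint positions and bounding boxes are often collected from several workers and then averaged. Kim, Lee and Jung [7] improve on the plain average by alternating two steps. Each task forms a weighted mean of its responses, and each worker is scored by her distance from the means of the other workers. They report that the method is insensitive to its initial weights on bounding-box data. They also observe that it can diverge on sparse assignments, and they add a constant $\epsilon$ to a denominator as a remedy. Their analysis is phrased in terms of the messages after infinitely many rounds.

In this paper, we determine when those limiting messages exist and how large $\epsilon$ must be. The answer depends on
$$d=D(r-1),$$
the number of real residuals behind one worker message (Table 1). When many workers answer each task, scalar ratings need five tasks per worker, points in the plane need three, and boxes need two. Below the threshold, hiring more workers per task does not restore convergence.

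**Table 1.** Behavior of the task messages for large $l$.

| $d$ | $(D,r)$ | Two runs with $\epsilon=0$ | Order of $\epsilon$ needed |
|---|---|---|---|
| 1 | (1,2) | differ by order $1$ | $l^{-2/3}$ |
| 2 | (1,3), (2,2) | differ by order $1/\log l$ | $1/(\sqrt l\log l)$ |
| 3 | (1,4), (3,2) | differ by order $l^{-1/3}$ | $l^{-2/3}$ |
| $\ge4$ | all others | merge geometrically | none |

**Related Work.** Reciprocal weights without the leave-one-out step appear in Laureti et al. [8]. De Kerchove and Van Dooren [5] establish convergence to a unique solution for weights that are affine in the squared residual. They note that reciprocal weights may have several solutions, and they leave the convergence of regularized reciprocal weights to future work. Karger et al. [6] analyze a linear leave-one-out iteration for binary tasks on locally tree-like graphs. Ok et al. [10] analyze belief propagation for regression in the same regime, with variances drawn from a known finite set. We know of no earlier proof of convergence or non-convergence for the iteration of [7].

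It is classical that estimated inverse-variance weights behave badly with few degrees of freedom [9]. Such a weight has finite mean for $d\ge3$ and finite variance for $d\ge5$. Neither condition gives the threshold for convergence.

Comparing two runs on the same data is the bivariate uniqueness method of Aldous and Bandyopadhyay [4]. We also borrow three ideas from localization theory: fractional moments [2], second-moment counting of rare resonances [3], and the logarithmic gain from a Cauchy-type tail on a tree [1].

## 2 Preliminaries

Tasks and workers form an $(l,r)$-regular bipartite graph with $l,r\ge2$. We write $\delta_i,\delta_j$ for neighborhoods, $L=l-1$, $\hat r=r-1$, and $|\cdot|$ for the Euclidean norm. Worker $j$ answers task $i$ with
$$A_{ij}=t_i+e_{ij}\in\mathbb R^D.$$
Responses normalized to a simplex, as in [7], are identified isometrically with points of $\mathbb R^D$.

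**Crowd Model.** The errors $e_{ij}$ are independent and have mean zero. For some constant $K\ge1$, their densities satisfy
$$K^{-1}\mathbf 1\{|z|\le1/K\}\le f_{ij}(z)\le Ke^{-|z|}.\tag{1}$$
They need not be symmetric or identically distributed. The model includes Gaussian workers with variances in a compact subset of $(0,\infty)$. It also includes Dirichlet responses with mean $t_i$ and all parameters in a compact subset of $[1,\infty)$.

We call a crowd *consistent* if $\mathbb E|e_{ij}|^2\le\frac32\mathbb E|e_{i'j}|^2$ for any two tasks $i,i'$ of a worker $j$. We need this only for small $l$.

We state the theorems on the infinite $(l,r)$-regular tree, which is the local limit of random regular assignments. Corollary 1 transfers them to finite graphs. Unless stated otherwise, positive constants $c,C$ depend only on $D,K$ and may change between occurrences.

## 3 Inference Algorithm

We recall the algorithm of [7], with $0\le\epsilon\le1$.

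### 3.1 Task Message

In round $k\ge1$, task $i$ sends worker $j$ the message
$$x^{(k)}_{i\to j}=\frac{\sum_{j'\in\delta_i\setminus j}y^{(k-1)}_{j'\to i}A_{ij'}}{\sum_{j'\in\delta_i\setminus j}y^{(k-1)}_{j'\to i}}.\tag{2}$$
For $v=(i\to j)$, let $p_v^{(k)}\in\mathbb R^L$ be the vector of normalized weights in (2). The initial weights $y^{(0)}$ are independent of the responses and give nonzero denominators almost surely. In [7] they are drawn from $\mathcal N(0,1)$.

### 3.2 Worker Message

Worker $j$ replies with
$$y^{(k)}_{j\to i}=\Big(\frac1{\hat r}\sum_{i'\in\delta_j\setminus i}|A_{i'j}-x^{(k)}_{i'\to j}|^2+\epsilon\Big)^{-1}.\tag{3}$$
Thus $p_v^{(k)}$ is a probability vector for $k\ge2$. The output $\hat t_i^{(k)}$ is the weighted mean of all $l$ responses to task $i$. Its weights are given by (3) with the average taken over all $r$ tasks of the worker.

## 4 Convergence Analysis

Put $\epsilon_*=l^{-2/3}$ for $d\in\{1,3\}$ and $\epsilon_*=1/(\sqrt l\log l)$ for $d=2$. The constants $l_0,c_0,C_0$ below depend only on $D,K$.

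### 4.1 Convergence

**Theorem 1.** *Suppose that one of the following holds:*

- *(a) $d\ge4$ and $l\ge l_0$;*
- *(b) $d\le3$, $l\ge l_0$ and $\epsilon\ge C_0\epsilon_*$;*
- *(c) the crowd is consistent and $r\ge r_0(l,D,K)$.*

*Then all messages and outputs converge almost surely to finite limits that do not depend on the initialization. For every $v$ and $k\ge2$,*
$$\mathbb E|x_v^{(k)}-x_v^{(\infty)}|\le C\gamma^{k-2}$$
*with $\gamma=0.95$. In case (a) one may take $\gamma=Cl^{-1/5}$. In case (c), $C$ may also depend on $l$.*

Cases (a) and (c) allow $\epsilon=0$, although the update then has no finite Lipschitz constant.

**Proof Sketch.** As a function of the residual vector $R\in\mathbb R^d$, a weight has gradient of order $|R|^{-3}$. This has a finite moment of some order $s>1$ exactly when $d\ge4$. The changes in the weights multiply independent centered errors, so the $s$-th moment of a perturbation is multiplied by $O(l^{1-s})$ in each round. Appendix B gives the full proof.

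### 4.2 Non-convergence

We compare two runs on the same responses and mark the second with a tilde. Its output is $\tilde t_i^{(k)}$. We call the runs *separated* in either of two cases.

1. The pairs $(y^{(0)}_{j\to i},\tilde y^{(0)}_{j\to i})$ are i.i.d. over edges, and $\mathbb P(p_v^{(1)}\ne\tilde p_v^{(1)})>0$.
2. The initial weights are i.i.d., possibly constant, and the second run is the first one advanced by a fixed number $n\ge1$ of rounds.

Let $\omega_1=1$, $\omega_2=1/\log l$ and $\omega_3=l^{-1/3}$.

**Theorem 2.** *Let $d\le3$, $l\ge l_0$ and $\epsilon\le c_0\epsilon_*$. For separated runs there are $k_0$ and $\eta>0$ such that, for all $k\ge k_0$ and all $v,i$,*
$$\mathbb P\big(|x_v^{(k)}-\tilde x_v^{(k)}|\ge c\,l^{-1/3}\big)\ge c,\qquad \mathbb E|\hat t_i^{(k)}-\tilde t_i^{(k)}|\ge\eta.\tag{4}$$
*Here $k_0,\eta$ may depend on $l$, $\epsilon$ and the choice of runs, but they are uniform over crowds satisfying (1).*

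*If $\epsilon=0$, then $l^{-1/3}$ can be replaced by $\omega_d$. This is the order of the error itself: the variables $|x_v^{(k)}-t_i|/\omega_d$ are tight, uniformly in $l$, $v=(i\to j)$ and $k\ge3$.*

The first kind of separation includes arbitrarily small perturbations of an arbitrarily small positive fraction of the initial weights. The second shows that a single run does not converge in probability to a fixed point or to a periodic orbit.

**Proof Sketch.** A worker whose residual happens to be small receives a large and very sensitive weight. For $d\le2$, residuals of one suitable size already amplify a perturbation. For $d=3$, each dyadic range of sizes contributes a constant to the gain, and we add the contributions of many ranges. Appendix C gives the full proof.

**Corollary 1.** *Assign $m$ tasks by a uniformly random $(l,r)$-regular graph. Run the algorithm twice, from independent $\mathcal N(0,1)$ initializations, for $k$ rounds, where $k\to\infty$ and $k=o(\log m)$. Then*
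$$\frac1m\sum_i\mathbb E|\hat t_i^{(k)}-\tilde t_i^{(k)}|$$
*tends to zero under the conditions of Theorem 1 and stays bounded away from zero under those of Theorem 2. In particular, fix $D,K$ and $\epsilon=0$. For consistent crowds and all but finitely many pairs $(l,r)$, it tends to zero if and only if $D(r-1)\ge4$.*

## 5 Conclusion

With many workers per task, the unregularized iteration converges exactly when each worker message rests on at least four real residuals. With fewer, a regularizer of order $\epsilon_*$ is necessary and sufficient. Our constants are not explicit, so the theorems do not decide particular small degrees. They also do not cover $k\to\infty$ on one fixed graph with cycles.

## Appendix A: One Round

We write $\|Z\|_a=(\mathbb E|Z|^a)^{1/a}$. We use the Marcinkiewicz–Zygmund inequality in the form $\|\sum Z_j\|_a\le C_a(\sum\|Z_j\|_a^2)^{1/2}$, for independent centered $Z_j$ and $a\ge2$.

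**Lemma 1.** *Let $e_j$ be independent centered errors satisfying (1). For every real vector $q\ne0$, probability vector $p$ and $u>0$:*

- *(a) $\|\sum q_je_j\|_8\le C|q|$;*
- *(b) $\mathbb P(|\sum q_je_j|\le u|q|)\le Cu$;*
- *(c) $\mathbb P(|\sum p_je_j|\le1/(2K))\ge c$.*

*Proof.* Part (a) is the inequality above.

For (b), apply the following result [11] to the first coordinates. If independent real variables have densities at most $M$, then a linear combination with a unit coefficient vector has density at most $\sqrt2M$.

For (c), fix a small constant $\tau$. The terms with $p_j\le\tau$ have a sum with second moment at most $C\tau$, so its norm is at most $1/(4K)$ with probability at least $1/2$. There are at most $1/\tau$ other terms. Independently, all of them have $|e_j|\le1/(4K)$ with probability at least $c$. ∎

Fix a task message $v$ leaving task $i$, and label the workers it uses by $1,\dots,L$. The *children* of worker $j$ are the messages $i'\to j$ with $i'\ne i$. Stack their $\hat r$ blocks into vectors of $\mathbb R^d$:
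$$U_j=(e_{i'j})_{i'},\qquad X_j=(x^{(k)}_{i'\to j}-t_{i'})_{i'},\qquad R_j=U_j-X_j.$$
With $\phi(z)=(|z|^2/\hat r+\epsilon)^{-1}$, one round reads
$$y_j=\phi(R_j),\qquad Y=\sum_jy_j,\qquad p_j=\frac{y_j}Y,\qquad x_v^{(k+1)}-t_i=\sum_jp_je_{ij}.$$
For two runs, put $\Delta_j=X_j-\tilde X_j$, $h_w^{(k)}=|p_w^{(k)}-\tilde p_w^{(k)}|$ and $h=h_v^{(k+1)}$.

In Theorem 1 we condition on the initial weights, and in Theorem 2 they are independent over edges. The tree structure therefore gives the following facts, jointly for both runs, even if one is advanced in time.

- Quantities belonging to different workers $j$, or to different children, are independent.
- $U_j$ is independent of the children's messages and weight vectors.
- The errors $e_{ij}$ are independent of $(p,\tilde p)$.

For $k\ge2$, Lemma 1(a) gives
$$\mathbb E[1/y_j]\le C.\tag{5}$$
If also $d\le3$, then Lemma 1(c), applied to each block of $X_j$, and (1) give
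$$R_j\text{ has density at most }C\text{ everywhere and at least }c\text{ on }|z|\le1/(2K).\tag{6}$$
Both statements remain true if $X_j$ is replaced by $(1-\theta)X_j+\theta\tilde X_j$ with $\theta\in[0,1]$, since its blocks are again weighted means.

Let $M_a=\sup_{j,x}\mathbb E\,\phi(U_j-x)^a$. Uniformly in $r$,
$$M_a\le C_a\qquad\text{if }2a<d.\tag{7}$$
Indeed, let $b=\min(\hat r,\lfloor2a\rfloor+1)$. The mean square over all blocks is the average of the mean squares over $b$-element subsets of blocks. By convexity it suffices to treat one subset. That vector has bounded density in dimension $Db>2a$, where $|z|^{-2a}$ is locally integrable.

For $d=1,2,3$ respectively, and $0<u\le1$, define
$$\mu(u)=1/u,\quad\log(e/u),\quad1,\qquad\text{and let}\qquad\Gamma(u)=\frac{u^{d-6}}{L\mu(u)^2}.$$
The function $\Gamma$ is decreasing. For fixed $t>0$, as $l\to\infty$,
$$\Gamma(\sqrt{t\epsilon_*})\to t^{-3/2}\quad(d=1,3),\qquad\Gamma(\sqrt{t\epsilon_*})\to16t^{-2}\quad(d=2).\tag{8}$$

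## Appendix B: Proof of Theorem 1

Throughout this appendix, $k\ge2$.

### B.1 Cases (a) and (b)

Set $\mu=1$ in case (a) and $\mu=\mu(\sqrt\epsilon)$ in case (b). In case (b) we may assume $\epsilon\ge L^{-2/3}$.

**Lemma 2.** *If $Y'$ is a sum of at least $L-2$ of the $y_j$ and $1\le a\le3$, then $\mathbb E(Y')^{-a}\le C(L\mu)^{-a}$. This also holds for the interpolated messages.*

*Proof.* We have $\mathbb E\min(y_j,L^{2/3})\ge c\mu$. In case (a) this follows from (5). In case (b), $y_j\le L^{2/3}$ and we integrate $\phi$ using (6). Together with (5), this gives
$$\mathbb Ee^{-\lambda y_j}\le e^{-c\mu\min(\lambda,L^{-2/3})},\qquad\mathbb Ee^{-\lambda y_j}\le\min(1,C/\lambda).$$
Now $\mathbb E(Y')^{-a}\le C\int_0^\infty\lambda^{a-1}\prod_j\mathbb Ee^{-\lambda y_j}\,d\lambda$, with the product over the terms of $Y'$.

The range $\lambda\le L^{-2/3}$ contributes at most $C(L\mu)^{-a}$. On the remaining range, use the second bound for four factors and the first bound for the others. This contributes at most $Ce^{-cL^{1/3}\mu}\le C(L\mu)^{-a}$, since $\mu\ge1$. ∎

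Take $s=5/4$ if $4\le d\le6$, and $s=2$ otherwise. Let $b_k=\sup_v\mathbb E|x_v^{(k)}-\tilde x_v^{(k)}|^s$.

**Lemma 3.** $b_{k+1}\le CL^{1-s}\mu^{-s}\big(M_{3s/2}+M_{1+s/2}M_s/\mu\big)\,b_k$.

*Proof.* Put $g_j=|\Delta_j|/\sqrt{\hat r}$. Then $\mathbb Eg_j^s\le Cb_k$, because either $s=2$ or $\hat r\le6$.

Interpolate linearly from $X$ to $\tilde X$, and denote derivatives in $\theta$ by dots. If $\epsilon=0$, then $d\ge4$ and the segments almost surely avoid the poles. We have $|\dot y_j|\le2y_j^{3/2}g_j$. With $\mathbf u_j$ the coordinate vectors,
$$\dot p=\sum_j\frac{\dot y_j}Y\Big((1-p_j)\mathbf u_j-\sum_{j'\ne j}p_{j'}\mathbf u_{j'}\Big).$$
Hence
$$|\dot p|\le\Big(\sum_j\frac{\dot y_j^2}{Y^2}\Big)^{1/2}+\sum_jp_j\frac{|\dot y_j|}{y_j}\Big(\sum_{j'\ne j}p_{j'}^2\Big)^{1/2}.$$
Bound the $\ell_2$ norms by $\ell_s$ norms and apply Jensen's inequality to the second sum:
$$|\dot p|^s\le C\sum_j\frac{y_j^{3s/2}g_j^s}{Y^s}+C\sum_{j\ne j'}\frac{y_j^{1+s/2}g_j^s\,y_{j'}^s}{Y^{1+s}}.$$
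In each term, delete from $Y$ the weights that occur in the numerator. Numerator and denominator are then independent, and Lemma 2 applies. Conditioning on $X_j,\tilde X_j$ gives $\mathbb E[y_j^ag_j^s]\le M_a\mathbb Eg_j^s$. Finally, Lemma 1(a) gives
$$\mathbb E|x_v^{(k+1)}-\tilde x_v^{(k+1)}|^s\le C\,\mathbb Eh^s\le C\int_0^1\mathbb E|\dot p|^s\,d\theta.\qquad∎$$

In case (a), (7) bounds the factor in Lemma 3 by $CL^{1-s}$. Its $s$-th root is at most $Cl^{-1/5}$, which is at most $1/2$ for large $l$.

In case (b), integration gives $M_a\le C\epsilon^{d/2-a}$ for $a=2,3$. Since $\epsilon^{d/2-1}\le\mu$, the factor is at most $C\Gamma(\sqrt\epsilon)$. By (8), this is at most $1/4$ for large $C_0$ and $l$.

In both cases $b_2\le C$, so
$$\sup_v\mathbb E|x_v^{(k)}-\tilde x_v^{(k)}|\le C\gamma^{k-2}.\tag{9}$$

### B.2 Case (c)

Here constants may depend on $l$. Put $\sigma_j^2=\mathbb E|e_{ij}|^2\in[c,C]$ and $S_j=1/y_j$. The mean squared error of message $v$ given its weights is $F_v=\sum_jp_j^2\sigma_j^2$. With $\zeta_j=\sigma_j^2y_j$, differentiation gives
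$$\frac{\partial F_v}{\partial S_j}=-2p_j^2\Big(\zeta_j-\sum_{j'}p_{j'}\zeta_{j'}\Big),\qquad\Big|\frac{\partial p}{\partial S_j}\Big|\le2y_jp_j.$$
The bracket has absolute value at most $(1-p_j)\max_{j'}\zeta_{j'}$, and $\sum_jp_j^2(1-p_j)\le1/4$. Define
$$Q=\max_j\sigma_j^2\max(y_j,\tilde y_j),\qquad T=Q\max_j|S_j-\tilde S_j|.$$
Integrating along the segment from $S$ to $\tilde S$ yields
$$|F_v-\tilde F_v|\le T/2,\qquad h\le CT.\tag{10}$$

Condition on the weight vectors of all children in both runs. Then $S_j$ is an average of $\hat r$ independent terms of bounded variance. Its mean is at least $\frac23\sigma_j^2$ by consistency, and the same holds for $\tilde S_j$. Chebyshev's inequality gives $\mathbb P(Q>8/5)\le C/\hat r$, and (7) gives $\mathbb EQ^8\le C$. Thus the conditional norm $\|Q\|_4$ is at most $9/5$ for large $r$.

Under the same conditioning, $S_j-\tilde S_j$ is an average of independent terms $\langle\tilde\xi-\xi,\,2e-\xi-\tilde\xi\rangle$, one for each child $w$. Here $e,\xi,\tilde\xi$ are the corresponding blocks of $U_j,X_j,\tilde X_j$. Such a term has mean $F_w-\tilde F_w$ and, by Lemma 1(a), $L^4$ norm at most $Ch_w^{(k)}$. So, conditionally,
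$$\|S_j-\tilde S_j-Z_j\|_4\le\frac C{\hat r}\Big(\sum_w(h_w^{(k)})^2\Big)^{1/2},\qquad\text{where }Z_j=\frac1{\hat r}\sum_w(F_w-\tilde F_w).$$

Now remove the conditioning. Let $\alpha_k=\sup_w|\mathbb E(F_w-\tilde F_w)|$ in round $k$, and let $\beta_k=\sup_w\|h_w^{(k)}\|_2$. The terms of $Z_j$ are independent and bounded in absolute value by $Ch_w^{(k)}$. Hence $\|\max_j|Z_j|\|_2\le\alpha_k+C\beta_k/\sqrt{\hat r}$. The conditional Hölder inequality then gives, for a constant $C_1$,
$$\|T\|_2\le\tfrac95z_k,\qquad\text{where }z_k=\alpha_k+C_1\beta_k/\sqrt{\hat r}.$$
By (10), $\alpha_{k+1}\le0.9z_k$ and $\beta_{k+1}\le Cz_k$. For large $r$ we get $z_{k+1}\le0.95z_k$. Since $z_2\le C$, Lemma 1(a) gives (9).

### B.3 The Limit

Apply (9) to a run and to the same run advanced by one round. The expected increments are summable, so $x_v^{(k)}$ converges almost surely and in mean, at the stated rate. Applying (9) to two initializations shows that their limits agree.

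The limit of $X_j$ is independent of $U_j$, so the limiting residual is almost surely nonzero. Worker messages and outputs therefore converge by continuity. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

In C.1–C.3 we have $d\le3$. Set $\kappa=\max(\sqrt\epsilon,L^{-1})$ if $d=1$, and $\kappa=\max(\sqrt\epsilon,L^{-1/2})$ if $d=2,3$. Put $\mu=\mu(\kappa)$. For large $l$ we have $\kappa\le\sqrt{c_0\epsilon_*}$.

### C.1 One Worker with a Small Residual

Let $k\ge2$. Choose one child $w$ of each worker $j$, and put $H_j=h_w^{(k)}$.

**Lemma 4.** *Let $\kappa\le u\le1/(4K)$, where $u$ may depend on $H_j$. Conditionally on $H_j$, with probability at least $cu^d$,*
$$|R_j|\le2u\qquad\text{and}\qquad|p_j-\tilde p_j|\ge\frac{c\min(1,H_j/u)}{L\mu u^2}.\tag{11}$$

*Proof.* **The other workers.** Let $Y_{-j}=Y-y_j$. We claim that, with probability at least $c$,
$$c\kappa^{-2}\le Y_{-j}\le CL\mu.\tag{12}$$
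For $d=1$, (6) shows that with probability at least $c$ some other worker has $|R_{j'}|\le\kappa$. This gives the lower bound. For $d=2,3$, use $Y_{-j}\ge(L-1)^2/\sum_{j'\ne j}y_{j'}^{-1}$, (5) and $L\ge\kappa^{-2}$.

For the upper bound it suffices that $Y_{-j}/(L\mu)$ be uniformly tight. If $d=3$ or $\kappa=\sqrt\epsilon$, then (6) gives $\mathbb Ey_{j'}\le C\mu$. Otherwise $\kappa=L^{-1/d}$. In that case, for small $\tau$, all residuals exceed $\tau\kappa$ except with probability $C\tau^d$, and $\mathbb E[y_{j'};|R_{j'}|>\tau\kappa]\le C_\tau\mu$. Markov's inequality proves the claim.

**The children.** Condition on the weight vectors of the children of $j$. By Lemma 1(b,c), with probability at least $c$, every block of $X_j$ has norm at most $1/(2K)$ and $|\Delta_j|\ge cH_j$. This event is independent of (12).

Assume both events, and condition on the other workers and on all data of the children of $j$. Only $U_j$ remains random, and $R_j$ has density at least $c$ on the shell $u\le|z|\le2u$.

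**The worker's own errors.** The log-odds of $p_j$ and $\tilde p_j$ differ by $\psi(R_j)-\lambda$, where
$$\psi(z)=\log\frac{|z+\Delta_j|^2+\hat r\epsilon}{|z|^2+\hat r\epsilon},\qquad\lambda=\log\frac{Y_{-j}}{\tilde Y_{-j}}.$$
We show that $|\psi-\lambda|\ge c\min(1,|\Delta_j|/u)$ on a constant fraction of the shell. Rescale so that $u=1$, which makes $\hat r\epsilon\le3$.

If $|\Delta_j|\le100$, then $\psi(z)-\psi(-z)\ge c|\Delta_j|$ whenever $\langle z,\Delta_j\rangle\ge|\Delta_j|/2$. At least one point of each such pair $\pm z$ qualifies.

If $|\Delta_j|>100$, the logarithm of the numerator varies by less than $0.1$ on the shell. The logarithm of the denominator differs by more than $0.4$ between the subshells $|z|\le1.1$ and $|z|\ge1.9$. So one whole subshell qualifies.

On the shell, $y_j$ is of order $u^{-2}$. By (12), $1-p_j\ge c$ and $p_j\ge c/(L\mu u^2)$. A change of at least $\theta\le1$ in log-odds changes $p_j$ by at least $c\theta p_j(1-p_j)$. This proves (11). ∎

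### C.2 Growth of a Perturbation

The events (11) are dependent, but they are contained in independent events of comparable probability. The next lemma uses this.

**Lemma 5.** *Let $0\le W_j\le\bar W_j\le1$ with the $\bar W_j$ independent, and let $W=\sum W_j$. Suppose $\mathbb EW\ge c\Lambda$ and $\sum\mathbb E\bar W_j\le C\Lambda$. Then, for $0<\theta\le1$,*
$$\mathbb E\min(1,\theta W)\ge c_1\min(1,\theta\Lambda),$$
*where $c_1>0$ depends only on $c,C$.*

*Proof.* We have $\mathbb EW^2\le C\Lambda+C^2\Lambda^2$. Since $x^2\le\min(1,x)(x+x^2)$ for $x\ge0$, the Cauchy–Schwarz inequality gives
$$(\theta\,\mathbb EW)^2\le\mathbb E\min(1,\theta W)\cdot\mathbb E[\theta W+\theta^2W^2].$$
Substituting the moment bounds proves the lemma. ∎

For $d\le2$, take $\nu=2$ and $\rho=B\kappa$, with a constant $B\ge1$ chosen below. For $d=3$, take $\nu=1$ and $\rho=L^{-1/3}$. Define
$$\Phi_k=\inf_v\mathbb E\big[\min(1,h_v^{(k)}/\rho)^\nu\big].$$

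**Lemma 6.** *For suitable $B,c_0,l_0$, we have $\Phi_{k+1}\ge\min(2\Phi_k,c)$ for all $k\ge2$.*

*Proof.* Let $0<a\le\Phi_k$. Multiply $\min(1,H_j/\rho)^\nu$ by a deterministic factor at most one to obtain a variable $w_j$ with $\mathbb Ew_j=a$.

**Case $d\le2$.** Put $N=L\rho^d\ge B$ and use Lemma 4 with $u=\rho$. Let $W_j$ be $w_j$ times the indicator of (11), and let $\bar W_j=w_j\mathbf 1\{|R_j|\le2\rho\}$. Since $U_j$ has bounded density, Lemma 5 applies with $\Lambda=Na$, and $c_1$ does not depend on $B$. Summing squares in (11) gives
$$(h/\rho)^2\ge\frac{cW}{L^2\mu^2\rho^6}=cB^{d-6}\,\Gamma(\kappa)\,\frac WN.\tag{13}$$
Fix $B=\max(1,2/c_1)$. By (8), small $c_0$ and large $l_0$ ensure $cB^{d-6}\Gamma(\kappa)\ge B$ and $\rho\le1/(4K)$. Lemma 5 with $\theta=B/N$ gives $\Phi_{k+1}\ge c_1\min(1,Ba)$. Take $a=\Phi_k$.

**Case $d=3$.** Fix a small constant $\tau$ and take $a=\min(\Phi_k,\tau)$. For a level $t\in[a,1]$, call $j$ *admissible* if $\tau\le w_j/t\le1/\tau$, and put
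$$u_j=\rho\,(w_j/t)^{1/3}.$$
For small $c_0$ and large $l_0$, depending on $\tau$, every admissible $u_j$ lies in the range of Lemma 4. Since $H_j\ge\rho w_j$ and $\mu=1$, event (11) implies
$$h\ge c\rho\min\big((t/w_j)^{2/3},\,t\big)=c\rho t.$$
Let $W_j$ indicate that $j$ is admissible and (11) holds. Let $\bar W_j$ indicate that $j$ is admissible and $|R_j|\le2u_j$. Lemma 5 applies with $\theta=1$ and
$$\Lambda(t)=\frac1L\sum_j\mathbb E\Big[\frac{w_j}t;\ j\text{ admissible}\Big]\le\frac at\le1.$$
It gives $\mathbb P(h\ge c\rho t)\ge c\Lambda(t)$, with constants independent of $\tau$. Integrating over $t\in[a,1]$,
$$\mathbb E\min(1,h/\rho)\ge\frac cL\sum_j\mathbb E\Big[w_j\log_+\frac{\min(1,w_j/\tau)}{\max(a,\tau w_j)}\Big].$$
When $w_j\ge a/2$, the ratio inside the logarithm is at least $1/(2\tau)$. Also $\mathbb E[w_j;w_j\ge a/2]\ge a/2$. Hence $\Phi_{k+1}\ge ca\log(1/(2\tau))$, which is at least $2a$ for small $\tau$. ∎

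### C.3 Completing the Proof of Theorem 2

The first round, whose weights may be negative, and the output are handled by compactness.

**Lemma 7.** *Let $\Psi(z,\theta)$ be a rational map and $\Theta$ a compact set. Suppose that, for each $\theta\in\Theta$, the denominators are nonzero for almost every $z$ and $\Psi(\cdot,\theta)\not\equiv0$. Let $z$ be a finite list of independent errors satisfying (1), and let $\theta$ be independent of $z$. Then*
$$\mathbb E\min(1,|\Psi(z,\theta)|)\ge\eta\,\mathbb P(\theta\in\Theta),$$
*where $\eta>0$ depends only on $\Psi,\Theta,K$.*

*Proof.* Integrate $\min(1,|\Psi(z,\theta)|)$ over the product of the balls of radius $1/K$. The integral is positive, and it is continuous on $\Theta$ by dominated convergence. It therefore has a positive minimum. Now use (1). ∎

For $\alpha\ge0$ and at least two workers, let $P(U,X)$ be the probability vector proportional to $(|U_j-X_j|^2+\alpha)^{-1}$. The function $P(\cdot,X)$ is nonconstant and determines $X$. Indeed, suppose $P(\cdot,X)=P(\cdot,\tilde X)$. Then the ratios
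$$\frac{|U_j-X_j|^2+\alpha}{|U_j-\tilde X_j|^2+\alpha}$$
agree for different $j$, so they are constant. They tend to one at infinity, which forces $X_j=\tilde X_j$.

**Starting the growth.** All message errors are uniformly tight. This follows from Lemma 1(a), because $p_v^{(1)}$ has the same law for every $v$ and later weights are probability vectors.

Separated runs satisfy $\inf_v\mathbb E\min(1,h_v^{(1)})>0$. For the first kind, this is the definition. For the second, apply Lemma 7 to $P(U,X)-p$, with $\alpha=\hat r\epsilon$, with $X$ taken from round $n$, and with $p=p_v^{(1)}$.

By Lemma 1(b) and tightness, the first-round pair $(X,\tilde X)$ then lies, with uniformly positive probability, in a fixed compact set on which $X\ne\tilde X$. Lemma 7, applied to $P(U,X)-P(U,\tilde X)$, gives $\Phi_2>0$ uniformly over crowds. By Lemma 6, $\Phi_k\ge c$ for all large $k$.

**The messages.** For $d=3$, it follows that $h\ge cl^{-1/3}$ with probability at least $c$.

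For $d\le2$, apply Lemma 5 once more with $\theta=1/N$. It gives $W/N\ge c$ with probability at least $c$. On that event, (13) gives
$$h^2\ge c\kappa^2\Gamma(\kappa)=\begin{cases}c/(L\kappa),&d=1,\\ c/\big(L\kappa^2\log^2(e/\kappa)\big),&d=2.\end{cases}$$
This is at least $cl^{-2/3}$, and it is at least $c\omega_d^2$ when $\epsilon=0$. Lemma 1(b) converts these bounds into the stated bounds on $|x_v-\tilde x_v|$.

**The outputs.** Now use all $l$ workers of task $i$, and write $e=(e_{ij})_j$. The error $\hat t_i^{(k)}-t_i$ is a rational function of $(e,U)$. Its parameters are the incoming messages of rounds $k$ and $k-1$, which are independent of $(e,U)$.

Its linear part at $e=0$ is $\sum_jP_j(U,X)e_{ij}$, with $\alpha=r\epsilon$ and $X$ from round $k$. The two runs therefore give different functions whenever $X\ne\tilde X$. The bound on the messages, tightness and Lemma 7 prove the second part of (4).

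**The order of the error.** Let $\epsilon=0$. By Lemma 1(a), it suffices that $|p|/\omega_d$ be tight. This is trivial for $d=1$.

For $d=2,3$, all residuals exceed $\tau L^{-1/d}$ except with probability $C\tau^d$, and (6) gives
$$\mathbb E\big[y_j^2;\,|R_j|>\tau L^{-1/d}\big]\le C_\tau L^{4/d-1}.$$
So $L^{-2/d}(\sum y_j^2)^{1/2}$ is tight. For $d=3$, $L/Y$ is tight by (5). For $d=2$, the sum $\sum_j\min(y_j,L)$ has mean at least $cL\log L$ and variance at most $CL^2$, so $(L\log L)/Y$ is tight. Since $|p|=(\sum y_j^2)^{1/2}/Y$, the claim follows. ∎

### C.4 Proof of Corollary 1

The output $\hat t_i^{(k)}$ depends only on the ball of radius $2k+1$ around $i$. For $k=o(\log m)$ this ball has $m^{o(1)}$ vertices, and it is a tree with probability $1-o(1)$. All our bounds are uniform over error laws satisfying (1), so they apply on that event. The lower bound follows from (4).

Under the conditions of Theorem 1, (9) shows that the messages of the two runs approach each other in probability. The residual vectors have uniformly bounded densities, so they stay away from zero in probability. Hence the outputs also approach each other in probability. On any graph, $|\hat t_i^{(k)}-\tilde t_i^{(k)}|\le2\max_j|e_{ij}|$, which gives convergence in mean.

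Finally, for $\epsilon=0$, Theorems 1(a) and 2 decide every pair with $l\ge l_0$. For each smaller $l$, Theorem 1(c) decides all but finitely many $r$. ∎

## References

1. Abou-Chacra, R., Anderson, P.W., Thouless, D.J.: A selfconsistent theory of localization. J. Phys. C **6**, 1734–1752 (1973)
2. Aizenman, M., Molchanov, S.: Localization at large disorder and at extreme energies: an elementary derivation. Commun. Math. Phys. **157**, 245–278 (1993)
3. Aizenman, M., Warzel, S.: Resonant delocalization for random Schrödinger operators on tree graphs. J. Eur. Math. Soc. **15**, 1167–1222 (2013)
4. Aldous, D.J., Bandyopadhyay, A.: A survey of max-type recursive distributional equations. Ann. Appl. Probab. **15**, 1047–1110 (2005)
5. de Kerchove, C., Van Dooren, P.: Iterative filtering for a dynamical reputation system. arXiv:0711.3964 (2007). See also: Iterative filtering in reputation systems. SIAM J. Matrix Anal. Appl. **31**, 1812–1834 (2010)
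6. Karger, D.R., Oh, S., Shah, D.: Iterative learning for reliable crowdsourcing systems. In: Advances in Neural Information Processing Systems, pp. 1953–1961 (2011)
7. Kim, J., Lee, D., Jung, K.: Reliable aggregation method for vector regression tasks in crowdsourcing. In: PAKDD 2020. LNAI, vol. 12085, pp. 261–273 (2020)
8. Laureti, P., Moret, L., Zhang, Y.-C., Yu, Y.-K.: Information filtering via iterative refinement. Europhys. Lett. **75**, 1006–1012 (2006)
9. Neyman, J., Scott, E.L.: Consistent estimates based on partially consistent observations. Econometrica **16**, 1–32 (1948)
10. Ok, J., Oh, S., Jang, Y., Shin, J., Yi, Y.: Iterative Bayesian learning for crowdsourced regression. In: AISTATS (2019). arXiv:1702.08840
11. Rudelson, M., Vershynin, R.: Small ball probabilities for linear images of high-dimensional distributions. Int. Math. Res. Not. **2015**(19), 9594–9617 (2015)
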